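# Sifting Pursuit: Signal Recovery with an Optimal, Precision-Free Search Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The CoSaMP theorem of Needell and Tropp recovers an $s$-term approximation from any $m\times N$ restricted isometry. For a matrix without special structure it takes $O(mNL)$ operations, where $L$ is the number of bits of precision. Exact recovery by greedy pursuit is known to take $O(s)$ passes over the matrix, which cost $O(smN)$.

We describe a randomized algorithm that achieves the CoSaMP error bound, under a weaker hypothesis, in time $O(sN+ms\min\{s,L\})$. The leading term depends on neither the number of samples nor the precision, and we prove that it is optimal. A variant achieves exact recovery with $O(\sqrt{s\log N})$ products with the adjoint matrix, in place of $O(s)$. We prove that $\Omega(\sqrt s)$ products are necessary.

## 1. WHAT DOES IT COST TO FIND A SUPPORT?

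A sparse recovery algorithm has two jobs. It must locate the significant coordinates of the signal, and it must compute their values. The second job is a small least-squares problem. The first is a search through all the columns of the sampling matrix, and it dominates the cost when the signal is long.

A greedy pursuit searches by correlating its residual with every column. Large coordinates hide small ones, so the search is repeated at each scale of the signal. The full cost of the matrix is therefore paid once for every bit of precision.

Most of this work is avoidable. When a residual is dominated by a few coordinates, their columns stand out, and a few random entries of each column are enough to find them. Accurate correlations are needed only when many coordinates share the energy, but then many coordinates also share the expense. We show that each coordinate of the signal can be charged $O(N)$ operations *over the entire run*, whatever the dynamic range of the signal.

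Section 2 states the results. Section 3 presents the algorithm, and Section 4 compares it with earlier work. Section 5 contains the proofs.

## 2. THE MATHEMATICS OF RECOVERY COST

### 2.1. Notation

Throughout, $\Phi\in\mathbb C^{m\times N}$ has columns $\phi_i$, with $N\ge3$ and $1\le s\le N$. The Euclidean norm is $\|\cdot\|$. We write $x|_T$ for the restriction of $x$ to $T$, and $x_{[r]}$ for its restriction to its $\lfloor r\rfloor$ largest entries. The $j$th largest magnitude in $y$ is $|y|_{(j)}$, taken to be zero for $j>N$. Ties are broken by index.

The restricted isometry constant $\delta_r$ is the least number for which $\big|\|\Phi z\|^2-\|z\|^2\big|\le\delta_r\|z\|^2$ holds for all $r$-sparse $z$.

We receive samples $u=\Phi x+e$, with $x$ and $e$ arbitrary, and a precision $\eta\ge0$. We seek an $s$-sparse vector $a$ such that

$$\|x-a\|\le C\max\Big\{\eta,\ \frac1{\sqrt s}\|x-x_{[s/2]}\|_1+\|e\|\Big\}.\tag{1}$$

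Put $L=\log(2+\|u\|/\eta)$, with $L=\infty$ when $\eta=0$.

### 2.2. Modeling the cost

Exact arithmetic, comparisons, random numbers, and reading an entry of $\Phi$ have unit cost. No preprocessing of $\Phi$ is allowed. We write $\mathcal L$ for the cost of a product with $\Phi$ or $\Phi^*$, which is of order $mN$ for an unstructured matrix.

The CoSaMP theorem [15, Theorem A] achieves (1) in time $O(\mathcal L\log(\|x\|/\eta))$. Its hypothesis on $\delta_{2s}$ serves to ensure that $\delta_{4s}\le0.1$. We measure precision against the observable quantity $\|u\|$. This is $O(\|x\|)$ unless the zero vector already satisfies a bound of the form (1).

### 2.3. Signal reconstruction via Sifting Pursuit

Fix $\delta<1/\sqrt3$. The constants in our upper bounds, including $C$ in (1), depend only on $\delta$.

**THEOREM A (SIFTING PURSUIT).** *Suppose that $\delta_{3s}\le\delta$. For every $x$, $e$ and $\eta\ge0$, Sifting Pursuit returns an $s$-sparse vector that satisfies (1) with probability at least $3/4$. Its worst-case running time is*

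$$O\big(sN+ms\min\{s,L\}\big).$$

*With $j$ repetitions, the failure probability is at most $4^{-j}$. There is also a version whose output always satisfies (1) and whose expected running time is $O(\mathcal L+sN+ms\min\{s,L\})$.*

The next result needs only the multiplication routines that CoSaMP uses.

**THEOREM B (FEW PRODUCTS).** *Suppose that $\delta_{3s}\le\delta$. A polynomial-time algorithm achieves (1) with $\eta=0$, with probability at least $1-1/N$. It computes $O(\sqrt{s\log N})$ products with $\Phi^*$ and reads $O(s)$ columns of $\Phi$.*

For the converse, fix $\delta_0\in(0,1)$ and $C\ge1$. Call a randomized algorithm *valid* if it achieves (1) with probability at least $3/4$ whenever $\Phi$ is real, $\delta_{3s}\le\delta_0$, and $\|x\|\le1$.

**THEOREM C (LOWER BOUNDS).** *There are positive constants $c,C_1,N_0$, depending only on $\delta_0$ and $C$, such that the following hold for $s\ge2$ and $m\ge C_1s\log(eN/s)$.*

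*(i) Let $N\ge4s$ and $\eta\le1/(4C)$. A valid algorithm that accesses $\Phi$ by entries must read at least $csN$ of them in the worst case.*

*(ii) Let $N\ge\max\{N_0,s^4,m\}$, let $1\le J\le\sqrt{s/2}$ be an integer, and let $\eta\le N^{-2J-2}$. A valid algorithm that accesses $\Phi$ through products with $\Phi^*$ and at most $N^{1/3}$ column reads must compute at least $cJ$ products in the worst case.*

These statements compare with the CoSaMP theorem as follows.

1. **Matrices and error.** Every matrix covered by the CoSaMP theorem is covered here, and the error bound has the same form. We may also take $\eta=0$. The only randomness is internal to the algorithm.

2. **Time.** For unstructured matrices, the search cost drops from $mNL$ to $sN$. The remaining term is the classical cost of least squares on a *known* support. When $N\ge m\min\{s,L\}$, the total is $O(sN)$, which matches Theorem C(i).

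3. **Products.** Together with the CoSaMP theorem, Theorems B and C(ii) show that the number of adjoint products required is $\min\{L,\sqrt s\}$, up to logarithmic factors in $N$.

4. **Limitations.** If $\Phi$ has a fast multiply and the precision is moderate, $\mathcal LL$ can be smaller than $sN$, and CoSaMP is then faster. We have not optimized our constants.

## 3. THE SIFTING PURSUIT ALGORITHM

### 3.1. Description of algorithm

The algorithm uses a constant $\varepsilon\in(0,1/10]$, fixed in (2) below, and the constant $K=64\varepsilon^{-4}$. It maintains a residual $v$ and a decreasing threshold $\tau$. The *load* $k=\|v\|^2/\tau^2$ measures how many entries of a column are needed to estimate its correlation with $v$ to accuracy $\tau$. The total load is limited to $Ks$.

There are two modes of estimation. Mode G takes a gradient step and requires $\eta>0$. Mode LS solves a least-squares problem.

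**Algorithm 1: Sifting Pursuit**

Set $a^0=0$, $T_0=\emptyset$, $v^0=u$ and $\tau_0=\|u\|$. For $t=0,1,2,\dots$:

1. **Halting.** Stop if $\|v^t\|\le\eta$. Otherwise put $k_t=\|v^t\|^2/\tau_t^2$, and stop if $k_0+\dots+k_t>Ks$.
2. **Identification.** If $k_t<1/2$, put $W_t=\emptyset$. Otherwise put $W_t=\mathrm{Sift}(v^t,k_t)$.
3. **Selection.** Compute $g=a^t+\Phi^*v^t$ on $T_t\cup W_t$ only. Let $T_{t+1}$ index its $s$ largest entries on this set, or the whole set if it has fewer than $s$ elements.
4. **Estimation.** In mode G, put $a^{t+1}=g|_{T_{t+1}}$. In mode LS, let $a^{t+1}$ minimize $\|u-\Phi a\|$ among vectors supported on $T_{t+1}$.
5. **Update.** Put $v^{t+1}=u-\Phi a^{t+1}$ and
$$\tau_{t+1}=\tau_t\min\Big\{1-\varepsilon,\ \frac{\|v^{t+1}\|}{\varepsilon\|v^t\|}\Big\}.$$

On stopping, return the iterate with the smallest residual.

We call round $t$ *executed* if it passes Step 1.

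**Algorithm 2: $\mathrm{Sift}(v,k)$**

Put $\ell=\min\{3s,\lceil2k\rceil\}$ and $V=\{1,\dots,N\}$. For $j=0,1,2,\dots$, while $|V|>4\ell$:

1. For each $i\in V$, draw $n_j=\lceil120\varepsilon^{-1}k(3/2)^j\rceil$ independent rows, taking row $p$ with probability $|v_p|^2/\|v\|^2$. Let $\hat y_i$ be the average of $\|v\|^2\,\overline{\Phi_{pi}}/\overline{v_p}$ over these rows.
2. Keep the $\lceil|V|/2\rceil$ indices of $V$ with the largest $|\hat y_i|$.

Return $V$.

### 3.2. Implementation

**THEOREM 1 (RESOURCE REQUIREMENTS).** *Mode G uses time $O(sN+msL)$ and working storage $O(N+m)$. Mode LS uses time $O(sN+ms^2)$ and working storage $O(N+m+s^2)$.*

*Proof.* **Identification.** The alias method draws a row in constant time after $O(m)$ preparation. Stage $j$ of Sift handles at most $2N/2^j$ columns. With linear-time selection, the call costs

$$O\Big(m+kN\sum_j(3/4)^j\Big)=O(m+kN).$$

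The loads of the executed rounds sum to at most $Ks$, so the terms $k_tN$ total $O(sN)$. Moreover $|W_t|\le16k_t$, so

$$|T_t\cup W_t|\le16(k_0+\dots+k_t)\le16Ks.$$

**Mode G.** The rest of round $t$ costs $O(m+m|T_t\cup W_t|)$. Proposition 1 below gives $\|a^{t+1}\|\le\delta\|a^t\|+\sqrt2\|u\|$. Hence $\|a^t\|\le4\|u\|$ and $\|v^t\|\le7\|u\|$ for all $t$. The thresholds decrease geometrically, so $k_0+\dots+k_t=O(\|u\|^2/\tau_t^2)$. The round therefore costs $O(m\min\{s,\|u\|^2/\tau_t^2\})$.

The rounds with $\tau_t\ge\|u\|/\sqrt s$ contribute a geometric sum of size $O(ms)$. Every executed round has $\tau_t>\eta/\sqrt{Ks}$, so there are $O(L)$ other rounds, each costing $O(ms)$.

**Mode LS.** Step 5 ensures that $k_{t+1}\ge\varepsilon^2k_t$. If $k_t<1/2$, the iterate does not change, and $k_{t+1}>k_t$. Since $k_0=1$, every load is at least $\varepsilon^2/2$. Thus there are $O(s)$ rounds.

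Maintain the inverse Gram matrix of the columns in $T_t$ by the block inversion formula, making deletions before insertions. Each change costs $O(ms)$, because $m\ge s$. There are at most $2\sum_t|W_t|=O(s)$ changes. The remaining work is $O(ms)$ per round.

Apart from this inverse, both modes store only a constant number of vectors of length $m$ or $N$. ∎

### 3.3. Error reduction bound

Let $z$ minimize $\|u-\Phi z\|$ over all $s$-sparse vectors. Define

$$f=u-\Phi z,\qquad \nu=\|f\|,\qquad E(\tau)=\sum_{i:\,|z_i|\le\tau/\varepsilon}|z_i|^2.$$

Given $v$ and $\tau>0$, put $y=\Phi^*v$ and $\theta=|y|_{(3s+1)}$. An index $i$ is *prominent* if $|y_i|\ge\theta+2\tau$. A random set $W$ is *admissible* for $(v,\tau)$ if it contains each prominent index with probability at least $1-\varepsilon$.

**THEOREM 2 (ERROR REDUCTION).** *There is an absolute constant $C_0$ with the following property. Let $a$ be supported on a set $T$ with $|T|\le s$, and suppose that $\|z-a\|>\nu/\varepsilon$. Let $W$ be admissible for $(u-\Phi a,\tau)$. In either mode, Steps 3 and 4 produce a vector $a'$ with*

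$$\mathbb E\|z-a'\|^2\le(3\delta^2+C_0\varepsilon)\|z-a\|^2+2E(\tau).$$

Only coordinates *below* the current scale enter $E(\tau)$. This is why a coordinate is not charged again at every later scale.

Since $3\delta^2<1$, we can fix $\varepsilon\le1/10$ so that

$$\frac{3\delta^2+C_0\varepsilon}{(1-\varepsilon)^2}+16\varepsilon^2\le1-\varepsilon.\tag{2}$$

**THEOREM 3 (THE BUDGET SUFFICES).** *Suppose that each $W_t$ is admissible for $(v^t,\tau_t)$, conditionally on the past. With probability at least $3/4$, the output of Algorithm 1 satisfies*

$$\|u-\Phi a\|\le\max\{\eta,\ 3\nu/\varepsilon\}.\tag{3}$$

## 4. RELATED WORK

**Greedy pursuits.** CoSaMP [15, 16], iterative hard thresholding [4], and hard thresholding pursuit (HTP) [9] form a full proxy $\Phi^*v$ in every iteration. With exact least squares, $O(s)$ iterations suffice for CoSaMP [16, 19], for HTP [5], and for orthogonal matching pursuit (OMP) [20]. These are the best precision-free bounds on the number of products that we know for general restricted isometries.

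Our Steps 3 and 4 are those of [4, 9], restricted to a set of candidates. The constant $1/\sqrt3$, the exchange argument in Lemma 2, and Lemma 3 come from Foucart's analysis [9]. We claim no new isometry threshold. See [21] for refinements in that direction.

**Sampled correlations.** The estimator in Sift is the $\ell_2$-sampling estimator of Clarkson, Hazan and Woodruff [6]. The halving schedule adapts the median elimination method of Even-Dar, Mannor and Mansour [8]. Bandit selection within a pursuit was proposed in [18], and hashing after preprocessing in [12]. Randomized first-order methods [14, 17] also avoid full products, but their number of steps of cost at least $N$ grows with the precision. Decreasing thresholds are standard in continuation methods such as [13].

Our contribution to the upper bounds is the threshold rule together with the proof that the total load is $O(s)$. Theorems A and B both rest on this fact.

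**Designed matrices.** Sublinear-time algorithms such as [10, 11] require specially constructed samples. Theorem C(i) shows that their speed is unattainable for a general restricted isometry given by its entries.

**Lower bounds.** Theorem C(i) uses the change-of-measure argument from bandit theory [1]. Theorem C(ii) combines geometrically layered signals, as in [7], with Gaussian conditioning, as in [3].

**Table 1. Costs for an unstructured restricted isometry, up to constants.** Least-squares costs are omitted for the earlier methods.

| Method | Time, $\eta>0$ | Time, $\eta=0$ | Products with $\Phi^*$, $\eta=0$ |
|---|---|---|---|
| CoSaMP, HTP | $mNL$ | $smN$ | $s$ |
| OMP | $smN$ | $smN$ | $s$ |
| Theorems A and B | $sN+msL$ | $sN+ms^2$ | $\sqrt{s\log N}$ |
| Lower bound (Theorem C) | $sN$ | $sN$ | $\sqrt s$ |

## 5. PROOF OF RESULTS

### 5.1. Consequences of the RIP

**PROPOSITION 1 (CONSEQUENCES).** *If $|U|\le3s$, then $\|(\Phi^*w)|_U\|\le\sqrt2\|w\|$ for all $w$. If $|U\cup\operatorname{supp}r|\le3s$, then $\|((\Phi^*\Phi-I)r)|_U\|\le\delta\|r\|$.*

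Both bounds hold because the Gram matrix of at most $3s$ columns has its spectrum in $[1-\delta,1+\delta]$.

For an $s$-sparse vector $a$, put $r=z-a$ and $v=u-\Phi a=\Phi r+f$. The triangle inequality gives

$$\begin{aligned}\|r\|>\nu/\varepsilon&\ \Longrightarrow\ \tfrac12\|r\|\le\|v\|\le2\|r\|,\\ \|r\|\le\nu/\varepsilon&\ \Longrightarrow\ \|v\|\le3\nu/\varepsilon.\end{aligned}\tag{4}$$

### 5.2. Iteration invariant

We prove one lemma for each of Steps 2, 3 and 4.

**LEMMA 1 (IDENTIFICATION).** *The set produced by Step 2 is admissible.*

*Proof.* If $k<1/2$, then $|y_i|\le\sqrt2\|v\|<\tau$ for all $i$, and no index is prominent.

Suppose that $k\ge1/2$. We first check that

$$|y|_{(\ell+1)}\le\theta+\tau.\tag{5}$$

This is immediate if $\ell=3s$. Otherwise $2k<\ell+1\le3s$, and Proposition 1 gives $(\ell+1)|y|_{(\ell+1)}^2\le2k\tau^2$.

A single sample for column $i$ has mean $y_i$ and second moment at most $\|v\|^2\|\phi_i\|^2\le2k\tau^2$. Call an estimate *bad* if its error is at least $\tau/2$. By Chebyshev's inequality, an estimate in stage $j$ is bad with probability at most $p_j=8k/n_j$.

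Suppose that a prominent index is discarded although its estimate is not bad. Then every retained estimate exceeds $\theta+3\tau/2$ in magnitude. By (5), at least $|V|/2-\ell\ge|V|/4$ of these estimates are bad. Markov's inequality bounds the probability of this event by $4p_j$.

Hence the probability that a given prominent index is ever discarded is at most

$$\sum_j5p_j\le\frac\varepsilon3\sum_{j\ge0}(2/3)^j=\varepsilon.\qquad∎$$

Now adopt the hypotheses of Theorem 2. Let $S=\operatorname{supp}z$ and $r=z-a$, and let $T'$ be the selected set. For the analysis, define $g=a+y$ on all coordinates, and put

$$d=g-z=(\Phi^*\Phi-I)r+\Phi^*f.$$

By Proposition 1,

$$\|d|_U\|\le D:=(\delta+2\varepsilon)\|r\|\qquad\text{whenever }|U\cup S\cup T|\le3s.\tag{6}$$

**LEMMA 2 (SELECTION).** *The quantity $X=\|z|_{S\setminus T'}\|$ satisfies*

$$\mathbb EX^2\le\frac{2D^2}{(1-2\varepsilon)^2}+\varepsilon\|r\|^2+E(\tau).$$

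*Proof.* The indices with $|z_i|\le\tau/\varepsilon$ contribute at most $E(\tau)$. Prominent indices outside $T\cup W$ have $z_i=r_i$, so they contribute at most $\varepsilon\|r\|^2$ in expectation.

Let $B$ consist of the remaining indices of $S\setminus T'$. We may assume that $B$ is nonempty. Choose $i\in B$ to maximize $|g_i|$. We claim that some set $Z$, disjoint from $S$ and of size at most $s$, satisfies

$$\sqrt{|B|}\,(|g_i|-2\tau)\le\|d|_Z\|.\tag{7}$$

- Suppose that $i\in T\cup W$. Then $i$ was rejected in Step 3, so $|T'|=s$ and $|g_j|\ge|g_i|$ for all $j\in T'$. Take $Z=T'\setminus S$. It has at least $|S\setminus T'|\ge|B|$ elements, and $d=g$ on it.
- Suppose that $i\notin T\cup W$. Then $i$ is not prominent, so $|g_i|=|y_i|<\theta+2\tau$. If $\theta=0$, take $Z=\emptyset$. Otherwise, the $3s+1$ largest entries of $y$ include $s$ entries outside $S\cup T$. Let $Z$ index these, and note that $d=y$ on $Z$.

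This proves (7). Since $\tau\sqrt{|B|}\le\varepsilon\|z|_B\|$, we obtain

$$\|z|_B\|\le\|d|_B\|+\|g|_B\|\le\|d|_B\|+\|d|_Z\|+2\varepsilon\|z|_B\|.$$

Finally, $\|d|_B\|+\|d|_Z\|\le\sqrt2\|d|_{B\cup Z}\|\le\sqrt2D$ by (6). ∎

**LEMMA 3 (ESTIMATION).** *Put $r'=z-a'$. In mode G, $\|r'\|^2\le D^2+X^2$. In mode LS, $\|r'\|\le\sqrt{3/2}\,X+4\nu$.*

*Proof.* Off $T'$, the vector $r'$ has norm $X$. In mode G it equals $-d$ on $T'$, and (6) applies.

In mode LS, the normal equations say that $\Phi^*(\Phi r'+f)$ vanishes on $T'$. Proposition 1 then gives $\|r'|_{T'}\|\le\delta\|r'\|+\sqrt2\nu$. Therefore

$$\|r'\|-\sqrt{\delta^2\|r'\|^2+X^2}\le\sqrt2\nu.$$

As a function of $\|r'\|$, the left side has slope at least $1-\delta$ and vanishes at $X/\sqrt{1-\delta^2}$. Thus $\|r'\|\le X/\sqrt{1-\delta^2}+\sqrt2\nu/(1-\delta)$. Now use $\delta^2<1/3$. ∎

*Proof of Theorem 2.* By Lemma 2,

$$\mathbb EX^2\le(2\delta^2+O(\varepsilon))\|r\|^2+E(\tau),$$

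with an absolute implied constant. In mode G, add $D^2=(\delta^2+O(\varepsilon))\|r\|^2$. In mode LS, use $\nu<\varepsilon\|r\|$ to obtain

$$\|r'\|^2\le\tfrac32(1+\varepsilon)X^2+16(1+\varepsilon^{-1})\varepsilon^2\|r\|^2.$$

Taking expectations gives the claim in both modes. ∎

### 5.3. The total load

*Proof of Theorem 3.* Put $r^t=z-a^t$. Call $t$ *live* if the algorithm computes $a^t$ and $\|r^j\|>\nu/\varepsilon$ for all $j\le t$. Define

- $\kappa_t=\|r^t\|^2/\tau_t^2$ if $t$ is live, and $\kappa_t=0$ otherwise;
- $\lambda_t=E(\tau_t)/\tau_t^2$ if round $t$ is executed, and $\lambda_t=0$ otherwise.

By (4), $\kappa_0\le4$. If $t+1$ is live, then Step 5 and (4) give

$$\kappa_{t+1}\le\frac{\|r^{t+1}\|^2}{(1-\varepsilon)^2\tau_t^2}+\varepsilon^2\frac{\|r^{t+1}\|^2}{\|v^{t+1}\|^2}\cdot\frac{\|v^t\|^2}{\tau_t^2}\le\frac{\|r^{t+1}\|^2}{(1-\varepsilon)^2\tau_t^2}+16\varepsilon^2\kappa_t.$$

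If $t$ is not live, or round $t$ is not executed, then $\kappa_{t+1}=0$. Theorem 2 and (2) now yield

$$\mathbb E\kappa_{t+1}\le(1-\varepsilon)\mathbb E\kappa_t+3\,\mathbb E\lambda_t.\tag{8}$$

Each threshold is at most $1-\varepsilon$ times the preceding one. Summing over the executed rounds, we find that on every run

$$\sum_t\lambda_t=\sum_{i\in S}\ \sum_{t:\,\tau_t\ge\varepsilon|z_i|}\frac{|z_i|^2}{\tau_t^2}\le\frac{s}{\varepsilon^2}\sum_{j\ge0}(1-\varepsilon)^{2j}\le\frac s{\varepsilon^3}.$$

Sum (8) over $t<n$ and let $n\to\infty$. This gives

$$\mathbb E\sum_t\kappa_t\le\frac{4+3s\varepsilon^{-3}}{\varepsilon}\le4s\varepsilon^{-4}.$$

Suppose that (3) fails. Then every computed residual exceeds both $\eta$ and $3\nu/\varepsilon$. By (4), every time reached is live, and the algorithm must have stopped because of its budget. Hence $Ks<\sum_tk_t\le4\sum_t\kappa_t$. By Markov's inequality, this has probability at most $16\varepsilon^{-4}/K=1/4$. ∎

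### 5.4. Extension to general signals

**LEMMA 4 (FROM RESIDUAL TO ERROR).** *If $a$ is $s$-sparse and $\|u-\Phi a\|\le\max\{\eta,M\nu\}$, then (1) holds with $C$ depending only on $M$.*

*Proof.* Put $w=x-x_{[s]}$ and $\beta=\|x-x_{[s/2]}\|_1$. Then $\|w\|_1\le\beta$ and $\|w\|_\infty\le2\beta/s$, so $\|w\|\le\beta\sqrt{2/s}$. The energy bound [15, Proposition 3] states that

$$\|\Phi w\|\le\sqrt{1+\delta_s}\,\big(\|w\|+\|w\|_1/\sqrt s\big).$$

Consequently $\nu\le\|u-\Phi x_{[s]}\|\le4\beta/\sqrt s+\|e\|$. The lower isometry inequality gives

$$\|x-a\|\le\|w\|+2\|u-\Phi x_{[s]}\|+2\|u-\Phi a\|,$$

and (1) follows. ∎

*Proof of Theorem A.* Use mode G if $L\le s$, and mode LS otherwise. Theorem 1 bounds the time. Lemma 1, Theorem 3 and Lemma 4 bound the error. After several runs, keep the output with the smallest residual.

For the version that never errs, we test the output $a$ of each run. Fix a constant $j$ with $12(1-\varepsilon)^{j/2}<\varepsilon$. Starting from $a$, perform Steps 3 and 4 a total of $j$ times in mode G, with $W=\{1,\dots,N\}$. This costs $O(\mathcal L+N+m)$. Let $\mu$ be the least residual among these $j+1$ vectors. Accept $a$ if

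$$\|u-\Phi a\|\le\max\{\eta,\ 3\mu/\varepsilon\},$$

and otherwise start a new run.

Since $\mu\ge\nu$, every output satisfying (3) is accepted. The expected number of runs is therefore at most $4/3$.

It remains to show that an accepted output is correct. Apply Theorem 2 to the test steps, with $\tau$ so small that $E(\tau)=0$. Together with (4), it shows that

$$\mu\le3\nu/\varepsilon\qquad\text{or}\qquad\mu\le4(1-\varepsilon)^{j/2}\|u-\Phi a\|.$$

In either case, acceptance implies $\|u-\Phi a\|\le\max\{\eta,9\nu/\varepsilon^2\}$, and Lemma 4 applies. ∎

*Proof of Theorem B.* Put $k_*=\sqrt{s/\log N}$. Consider an *ideal run* in mode LS with $\eta=0$, in which each call to Sift is replaced by the following rule.

- If $k_t>k_*$, let $W_t$ index the $\ell$ largest entries of $y=\Phi^*v^t$.
- If $k_t\le k_*$, let $W_t=\{i:|y_i|\ge2\tau_t\}$.

By (5), both choices contain every prominent index. The ideal run is deterministic, so Theorem 3 shows that it satisfies (3).

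We now simulate this run. There are at most $Ks/k_*=K\sqrt{s\log N}$ rounds of the first kind, and each needs one product with $\Phi^*$.

Rounds of the second kind occur only if $k_*\ge1/2$, and there are at most $2Ks$ of them. To handle all of them, draw one $n\times m$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries. Compute $G\Phi$ using $n$ products with $\Phi^*$. Gaussian norm concentration [2] and polarization give, for fixed vectors $\phi,v$ and $0<\alpha\le1$,

$$\mathbb P\big\{|(G\phi)^*Gv-\phi^*v|>\alpha\|\phi\|\|v\|\big\}\le C'e^{-c'n\alpha^2},$$

with absolute constants. The residuals of the ideal run do not depend on $G$. Take $\alpha=(8k_*)^{-1/2}$ and $n=O(k_*\log N)$. By a union bound, with probability at least $1-1/N$, every entry of $y$ in every such round is estimated within $\tau_t/2$.

In these rounds, read the columns whose estimates have magnitude at least $3\tau_t/2$, and compute their correlations exactly. They include all of $W_t$, so by induction the simulation follows the ideal run.

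Each column read in this way has $|y_i|\ge\tau_t$. There are at most $2k_t$ such columns, since otherwise $\lfloor2k_t\rfloor+1\le3s$ of them would violate Proposition 1. A round of the first kind reads at most $\ell\le4k_t$ columns. Thus $O(s)$ columns are read in total, and Steps 3–5 use no others. We abort if these query limits are exceeded. Lemma 4 completes the proof. ∎

### 5.5. Lower bound for entries

We use the following fact from [2]. For large enough $C_1$, a matrix of independent random signs or standard Gaussians, divided by $\sqrt m$, has $\delta_{3s}\le\delta_0$ with probability at least $0.95$.

*Proof of Theorem C(i).* Suppose that the algorithm reads at most $Q$ entries. Choose $h=\lfloor s/2\rfloor$ disjoint blocks of $n=\lfloor N/h\rfloor\ge8$ columns. Let $x$ equal $h^{-1/2}$ at one independent uniform position in each block, and zero elsewhere.

Take $\Phi=A/\sqrt m$, where $A$ has independent random signs. Take $e=\sigma\zeta/\sqrt m$, where $\sigma=1/(40C)$ and the entries of $\zeta$ are independent with density $\frac12\exp(-|t|)$.

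Since $\mathbb E\|e\|^2=2\sigma^2$, we have $\|e\|\le1/(4C)$ with probability at least $0.98$. Validity therefore gives $\|x-a\|\le1/4$ with probability at least $1/2$.

In each block, guess the position of the largest entry of $a$. A wrong guess contributes at least $1/(2h)$ to $\|x-a\|^2$, so on success at most $h/8$ guesses are wrong. Also, at most $h/8$ blocks receive more than $q=8Q/h$ reads. Hence, for some fixed block, with probability at least $3/8$ the guess is right and the block receives at most $q$ reads. Abort the algorithm before it exceeds $q$ reads in this block.

Let $I$ be the planted position in the block. Condition on the algorithm's random choices, the other planted positions, the columns outside the block, and

$$w=h^{-1/2}A_I+\sigma\zeta.$$

These data determine $u$ and are independent of $I$. Given also $I=i$, the entries in the block are independent signs. They are uniform outside column $i$, while

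$$\mathbb P\{A_{pi}=\xi\}\propto\exp\big(-|w_p-\xi h^{-1/2}|/\sigma\big)\propto\exp(\vartheta_p\xi),\qquad|\vartheta_p|\le\frac1{\sigma\sqrt h}.$$

The relative entropy of a uniform sign with respect to this law is $\log\cosh\vartheta_p\le1/(2\sigma^2h)$.

Let $P_i$ be the law of the algorithm's observations when $I=i$. Let $P_0$ be their law when all entries in the block are uniform. The chain rule gives

$$\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{q}{2\sigma^2h}.$$

By Pinsker's and Jensen's inequalities, the conditional probability of a right guess is at most $1/n+\sqrt{q/(4\sigma^2hn)}$. This bound must be at least $3/8$, so $q\ge\sigma^2hn/4$. Therefore

$$Q\ge\sigma^2h^2n/32\ge\sigma^2sN/192.\qquad∎$$

### 5.6. Lower bound for products

The hard signal has $J$ layers of very different sizes. We show that one product reveals little more than the top unread layer and one real number of limited precision.

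*Proof of Theorem C(ii).* **The instance.** Put $b=\lfloor s/(2J)\rfloor\ge J$ and $h=bJ\le s/2$. Choose $h$ disjoint blocks of $n=\lfloor N/h\rfloor\ge N^{3/4}$ columns, and group them into $J$ layers of $b$ blocks. Put $\rho=N^{-2}$ and $\sigma=\rho^{J+1}$. In each block of layer $j$, let $x$ equal $\rho^j$ at one independent uniform position. Its other entries are zero.

Let $\tilde A=[A\ \ \xi]$ be an $m\times(N+1)$ standard Gaussian matrix. Put $\Phi=A/\sqrt m$ and $e=\sigma\xi/\sqrt m$. With $\tilde x=(x,\sigma)$, we have $\sqrt m\,u=\tilde A\tilde x$. The norm $\|\tilde x\|$ is deterministic and at most $1$.

With probability at least $0.99$, we have $\|e\|\le10\sigma$. For large $N$, we also have $10C\sigma<\rho^J/2$. Thus rounding the output of a valid algorithm recovers $x$ with probability at least $1/2$. Fix the algorithm's random choices so that this remains true.

A complex product amounts to two real products. By Gram–Schmidt, we may assume that the algorithm queries at most $q$ real orthonormal vectors. We may also assume that it reads no column twice. Whenever it reads column $i$, we first reveal whether $x_i\ne0$, which determines $x_i$.

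Let $\Pi$ be the resulting transcript. Fano's inequality gives

$$I(x;\Pi)\ge\tfrac12h\log n-\log2\ge\tfrac38h\log N-1.\tag{9}$$

We bound the left side by the chain rule. The vector $u$ contributes nothing, because its law depends only on $\|\tilde x\|$.

**The unseen part of the matrix.** At a given moment, let $F$ be the set of unread columns of $A$. Let $P$ project onto the orthogonal complement of the previous queries. Put

$$\omega=(x|_F,\sigma),\qquad H=P[A_F\ \ \xi],\qquad \psi=P\big(\sqrt m\,u-A_{F^c}\,x|_{F^c}\big).$$

Both $\psi$ and $\|\omega\|$ are determined by the transcript so far.

Given $x$, every observation of $\tilde A$ is a linear function chosen from the earlier observations. The conditional law of $\tilde A$ is therefore the standard Gaussian law conditioned on these linear equations. The only equation that constrains $H$ is $H\omega=\psi$. Hence, given $x$ and the past,

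$$H\ \overset{d}{=}\ \frac{\psi\omega^{\mathsf T}}{\|\omega\|^2}+P\Gamma\Big(I-\frac{\omega\omega^{\mathsf T}}{\|\omega\|^2}\Big),\tag{10}$$

where $\Gamma$ is a fresh standard Gaussian matrix.

**Column reads.** By (10), the conditional law of a new column $i$ depends on $x$ only through $x_i$. Thus only the revealed bits carry information. Padded with zeros, they form a string of length $\lfloor N^{1/3}\rfloor$ with at most $h$ ones. Their total contribution is at most the entropy of this string, which is at most $h\log(N^{1/3}+1)$.

**Products.** For a new query $w$, the new part of the answer is $Y=A_F^{\mathsf T}w$. By (10), it is conditionally Gaussian, with mean and covariance

$$\mu=\frac{w^{\mathsf T}\psi}{\|\omega\|^2}\,x|_F,\qquad \Sigma=I-\frac{x|_F\,(x|_F)^{\mathsf T}}{\|\omega\|^2}.$$

In particular, $\Sigma\preceq I$ and $\det\Sigma=\sigma^2/\|\omega\|^2\ge\sigma^2$.

If all planted columns have been read, $Y$ carries no further information. Otherwise, let $j$ be the first layer with an unread planted column. The past determines $j$. Let $Z$ list the planted positions in layer $j$. Its entropy is at most $b\log N$.

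Let $\mu'$ be the restriction of $\mu$ to layer $j$. It is determined by $Z$ and the past. We have $\|\omega\|\ge\rho^j$ and $\|\psi\|\le\|\tilde A\|_{\mathrm F}\|\omega\|$, while the later layers of $x$ have norm at most $\sqrt{2b}\,\rho^{j+1}$. Therefore

$$\|\mu-\mu'\|^2\le2b\rho^2\|\tilde A\|_{\mathrm F}^2.$$

The formula for Gaussian relative entropy now gives

$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',I)\big)\le b\rho^2\|\tilde A\|_{\mathrm F}^2+\log(1/\sigma).$$

The right side has expectation at most $1+(2J+2)\log N$, because $\mathbb E\|\tilde A\|_{\mathrm F}^2=m(N+1)$ and $m\le N$.

Given $Z$ and the past, the information in $Y$ is at most its average relative entropy with respect to any reference law determined by those data. Adding the entropy of $Z$, we find that the products contribute at most

$$q\big(b\log N+1+(2J+2)\log N\big)\le6qb\log N.$$

**Conclusion.** Comparing with (9), we obtain

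$$\tfrac38h\log N-1\le h\log(N^{1/3}+1)+6qb\log N.$$

Since $3/8>1/3$ and $h=bJ$, this forces $q\ge J/200$ for large $N$. ∎
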